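# The probability that a large complex system with heterogeneous relaxation rates has never been unstable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the heterogeneous May model, the eigenvalues of the relaxation matrix $\mathbf A+\sqrt T\,\mathbf J$ are distributed as a Dyson Brownian motion (DBM) at time $T$, started from the decay rates $a_i$. We ask for the probability that this DBM stays positive during the whole interval $[0,T]$. For Dyson index $\beta\ge1$ and rates in a fixed compact subset of $(0,\infty)$, we prove that it equals $\exp[-\frac{\beta}{2}N^2\Psi+O(N^{5/3})]$. The function $\Psi$ is explicit for an arbitrary distribution of the rates, in terms of two parameters fixed by two scalar equations. Above the critical strength $T_c$, survival is exponentially less likely, at speed $N^2$, than stability at time $T$ alone. In that phase we also obtain the limiting spectrum of the surviving systems in parametric form. Its mass in $[0,x]$ vanishes like $x^{2/3}$, with an amplitude that depends only on $\partial_T\Psi$.

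## 1 Introduction

A large system of individually stable units can lose its stability when the units interact. May [1] made this precise with a linear model of $N$ species coupled at random. Mergny and Majumdar [2] let each species have its own decay rate $a_i>0$, so that the deviations from equilibrium obey

$$\frac{d\boldsymbol n}{dt}=-\mathbf B\,\boldsymbol n,\qquad \mathbf B=\mathrm{Diag}(a_1,\dots,a_N)+\sqrt T\,\mathbf J,\tag{1}$$

where $\mathbf J$ belongs to the Gaussian Orthogonal Ensemble. They treat $T$ as a time. The eigenvalues of $\mathbf B$ are then the positions at time $T$ of the $\beta=1$ DBM [3],

$$db_i=\frac1N\sum_{j\ne i}\frac{dt}{b_i-b_j}+\sqrt{\frac{2}{\beta N}}\,dW_i,\qquad b_i(0)=a_i .\tag{2}$$

They locate the critical strength $T_c$ as the large $N$ value of the first time $\tau$ at which the lowest particle $b_1$ hits the origin.

This picture contains two different probabilities,

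$$\mathcal P_{\rm stable}(T,N)=\mathbb P[b_1(T)>0],\qquad \mathcal S(T,N)=\mathbb P[\tau>T].\tag{3}$$

The first is the one studied in [2]. The second is the relevant one if the interactions accumulate through small random increments and the system is lost the first time it becomes unstable. Both tend to a step at $T_c$. Do they have the same large deviations, and what are those of $\tau$?

Our first result is the rate function $\Psi$ of $\mathcal S$ at speed $N^2$, for $\beta\ge1$ and any rates that stay in a compact subset of $(0,\infty)$. In May's homogeneous model, $a_i=1$, it reads

$$\lim_{N\to\infty}\frac{-2\ln\mathcal S}{\beta N^2}=\frac14\left[\ln(4T)-\frac32+\frac1{2T}-\frac1{32T^2}\right],\qquad T>T_c=\frac14 .\tag{4}$$

Our second result, under the same assumptions and for $T>T_c$, is the limiting spectrum at time $T$ conditioned on survival. Our third is that $\mathcal S/\mathcal P_{\rm stable}$ is exponentially small in $N^2$ for every $T>T_c$. A system found stable above $T_c$ has therefore, with overwhelming probability, been unstable and recovered.

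The fixed-time problem is well studied; see [4, 5] for the homogeneous model and [2, 6] for deformed models at speed $N$. For the hitting time, the closest work is that of Gautié, Le Doussal, Majumdar and Schehr [7]. For $\beta=2$ and $T\to\infty$ at fixed $N$, they used free fermions to find $\mathcal S\propto T^{-N(N+1)/4}$. Letting $N\to\infty$ afterwards, they found a density of survivors that diverges like $x^{-1/3}$ at the wall. That limit does not see $T_c$, and its density does not depend on the $a_i$. Here we treat all finite times and all $\beta\ge1$, including the real symmetric case (1). Related work covers speed $N$ deviations of the path of the extreme eigenvalue [8], non-intersecting bridges between walls [9], and survival in diffusive lattice gases [10].

Speed $N^2$ deviations of the DBM are known to be governed by a variational problem [11, 12], whose Hamilton–Jacobi equation is analyzed in [13]. We construct an explicit solution of that equation adapted to an absorbing wall. Its form, a double logarithmic integral with self-consistent parameters, is modelled on the planar solutions of matrix models in an external field [14, 15]. We then verify it at finite $N$ with exponential martingales, in the spirit of [12, 16].

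Section 2 states the results and works out the homogeneous and flat cases. Section 3 constructs the rate function, and Section 4 proves that it governs $\mathcal S$. Section 5 treats the conditioned spectrum and the comparison with $\mathcal P_{\rm stable}$. Section 6 concludes, and two estimates are proved in the Appendix.

## 2 Stability at time $T$ and survival up to time $T$

### 2.1 Setting

We take $\beta\ge1$ and $0<a_1\le\dots\le a_N$. Then (2) has a unique strong solution, with no collisions at positive times [17]. We write $\mu_a=N^{-1}\sum_i\delta_{a_i}$ and $\Lambda=\beta N^2/2$. Limits are taken under the following assumption.

**(H)** All $a_i$ lie in $[c,1/c]$ for a fixed $c\in(0,1)$, and $\mu_a\to\mu$ weakly.

Let $\mu$ be any probability measure with compact support in $(0,\infty)$. Let $[a_-,a_+]$ be the convex hull of the support, and $g_0(x)=\int d\mu(a)/(x-a)$ the resolvent. The lower edge $\sup_{y<a_-}[y+Tg_0(y)]$ of the unconditioned spectrum reaches zero at

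$$T_c(\mu)=\sup_{0<y<a_-}\frac{y}{-g_0(y)}\ \ge\ \frac{a_-^2}{4}.\tag{5}$$

We call $\mu$ *regular* if the supremum is attained at some $u_c\in(0,a_-)$. Empirical measures and the flat distribution of [2] are regular, since the ratio then vanishes at both ends. Put $m_k(y)=\int(a-y)^{-k}d\mu$. By concavity of $y+Tg_0(y)$, the pair $(u_c,T_c)$ of a regular measure is characterized by $T_cm_2(u_c)=1$ and $T_cm_1(u_c)=u_c$.

For $u,v>0$, the function

$$\xi(r)=ur+\frac{vr}{1-r^2}\tag{6}$$

increases from $(0,1)$ onto $(0,\infty)$. Let $r(a)$ be its inverse, and set

$$z(a)=\frac{v}{1-r(a)^2},\qquad Q(z)=2z^2-vz+uv,\qquad \langle F\rangle=2T\int\frac{F(z(a))}{Q(z(a))}\,d\mu(a).\tag{7}$$

We fix the parameters by

$$\langle1\rangle=1,\qquad\langle z\rangle=u .\tag{8}$$

Section 3.1 shows that (8) has exactly one solution when $T>T_c$, and none otherwise. We set $\Psi(\mu,T)=0$ for $T\le T_c$, and for $T>T_c$,

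$$\Psi(\mu,T)=-\frac12\iint\ln\frac{z(a)-z(b)}{a-b}\,d\mu(a)\,d\mu(b)-\frac{u^2v}{2T}\int\frac{d\mu(a)}{z(a)}+\frac{u^2v(2u-v)}{8T^2}.\tag{9}$$

### 2.2 Summary of the results

**Theorem 1 (hitting time).** *Let $\beta\ge1$ and $c\in(0,1)$. There are constants $C,N_0$ such that, for $N\ge N_0$, $a\in[c,1/c]^N$ and $T\le1/c$,*

$$\Big|\ln\mathcal S(T,N)+\frac{\beta N^2}{2}\Psi(\mu_a,T)\Big|\le CN^{5/3}.\tag{10}$$

*Under (H), $\Psi(\mu_a,T)\to\Psi(\mu,T)$ for every $T>0$. For $T>T_c$ we have $\Psi>0$ and*

$$\partial_T\Psi=\frac{u^3v^2}{4T^3}\langle z^{-1}\rangle .\tag{11}$$

*Moreover,*

$$\Psi=\begin{cases}\dfrac{u_c^3\,(T-T_c)^3}{12\,T_c^6\,m_3(u_c)}+O\big((T-T_c)^4\big)&\text{as }T\downarrow T_c,\ \text{if }\mu\text{ is regular},\\[3mm] \dfrac14\ln T+\ln2-\dfrac38-\dfrac12\displaystyle\iint\ln(a+b)\,d\mu\,d\mu+o(1)&\text{as }T\to\infty .\end{cases}\tag{12}$$

For regular $\mu$ the transition is thus of third order. The second line gives the exponent $\beta N^2/8$ when $N\to\infty$ is taken first. For $\beta=2$ this agrees with [7] to leading order.

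**Theorem 2 (spectrum of the survivors).** *Assume $\beta\ge1$, (H) and $T>T_c(\mu)$. Conditionally on $\tau>T$, the measure $\mu_{b(T)}$ converges weakly in probability, together with its mean, to a probability measure $\hat\rho$ on $[0,\infty)$. The resolvent $\hat g$ of $\hat\rho$ is given, for $s>0$, by*

$$x=-\sqrt{1+\frac vs}\,\Big\langle\frac{s^2}{s+z}\Big\rangle,\qquad \hat g(x)=-\frac1T\sqrt{1+\frac vs}\,\Big\langle\frac{z^2}{s+z}\Big\rangle .\tag{13}$$

*Near the wall,*

$$\hat\rho([0,x])\sim\frac{3\sqrt3}{4\pi}\,(4\,\partial_T\Psi)^{1/3}\,x^{2/3}\qquad(x\downarrow0).\tag{14}$$

**Theorem 3 (survival versus stability).** *Let $\beta\ge1$. For all $T$ and $N$, we have $1-\mathcal P_{\rm stable}\le1-\mathcal S\le2(1-\mathcal P_{\rm stable})$. Under (H), for every $T>T_c(\mu)$,*

$$\limsup_{N\to\infty}\frac1{N^2}\ln\mathbb P[\tau>T\mid b_1(T)>0]<0 .\tag{15}$$

### 2.3 Two examples

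*May's homogeneous model.* For $\mu=\delta_1$, Eq. (8) gives $z=u=\sqrt T$. The relation $\xi(r)=1$ then gives $r^2=1/(4T)$ and $v=u(1-r^2)$. Hence $\partial_T\Psi=(1-\frac1{4T})^2/(4T)$, which integrates to (4).

For comparison, $-\Lambda^{-1}\ln\mathcal P_{\rm stable}$ tends to the Dean–Majumdar function [4]. With $w=T^{-1/2}$, it reads in our normalization

$$\Phi_+=\frac{72w^2-w^4-(30w+w^3)\sqrt{w^2+12}}{216}-\ln\frac{w+\sqrt{w^2+12}}{6}.\tag{16}$$

Expanding both functions gives $\Psi-\Phi_+=2(T-T_c)^4+O((T-T_c)^5)$. They share the cubic term and separate at the next order. As $T\to\infty$, $\Phi_+$ tends to $\frac12\ln3$ while $\Psi$ diverges.

*The flat initial condition.* Let $\mu$ be uniform on $[1,1+\sigma]$. Put $r_-=r(1)$, $r_+=r(1+\sigma)$ and $\alpha=\operatorname{artanh}r_+-\operatorname{artanh}r_-$. Since $dr/da=v/Q$, Eq. (8) integrates to $v=2T(r_+-r_-)/\sigma$ and $u=2T\alpha/\sigma$. The whole phase $T>T_c$ is therefore parametrized by $0<r_-<r_+<1$:

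$$\sigma=\frac{n_+}{n_-}-1,\qquad T=\frac{\sigma}{2n_-},\qquad n_\pm=r_\pm\Big(\alpha+\frac{r_+-r_-}{1-r_\pm^2}\Big).\tag{17}$$

Eqs. (11) and (13) become elementary. With $r>1$ and $x=\xi(r)+T\hat g$,

$$\partial_T\Psi=\frac{u^3}{2\sigma T^2}\Big(r_+-r_--\frac{r_+^3-r_-^3}{3}\Big),\qquad \hat g=-\frac{ur}{T}+\frac1\sigma\ln\frac{(r+r_+)(r-r_-)}{(r-r_+)(r+r_-)}.\tag{18}$$

## 3 The rate function and its Hamilton–Jacobi equation

### 3.1 The parameters $u$ and $v$

The function $\xi$ has two real inverses that we use. The *inner branch* $r\in(0,1)$ is the one above, and is meant unless we say otherwise. The *outer branch* arises because $\xi$ also increases from $(1,\infty)$ onto $\mathbb R$; on it, $z<0$.

Primes on $r$ and $z$ denote derivatives in $a$, and $\partial_u,\partial_v$ are taken at fixed $a$. From $\xi=r(z+u)$ and $d\xi/dr=Q/v$ we get, on both branches,

$$r'=\frac vQ,\qquad z'=\frac{2rz^2}{Q},\qquad\partial_uz=-1+\frac{v(z+u)}{Q},\qquad\partial_vz=\frac{z(z+u)}{Q}.\tag{19}$$

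On the inner branch $z>v$, so $Q\ge z^2+uv$ and

$$z''=\frac{2vz^2\,[(4u+v)z-3uv]}{Q^3}>0 .\tag{20}$$

Put $Y=1/(1-r^2)$. Since $\partial_ur=-rr'$ and $\partial_vr=-rYr'$,

$$\partial_u(Y^kr')=-(rY^kr')',\qquad\partial_v(Y^kr')=-(rY^{k+1}r')' .\tag{21}$$

*A curve of solutions.* Because $2z^2-Q=v(z-u)$, eliminating $T$ from (8) leaves $\int(2z^2/Q)\,d\mu=1$. By (21), $\partial_u(2z^2/Q)=-z''<0$. The integral exceeds $1$ at $u=v$ and tends to $0$ as $u\to\infty$. Each $v>0$ thus determines a unique $u(v)$, and then a unique $T(v)$, both analytic. Along this curve,

$$\langle z^2\rangle=T,\qquad v<u\le\sqrt T .\tag{22}$$

*The Jacobian.* Write (8) as $\int r'd\mu-v/(2T)=0$ and $\int Yr'd\mu-u/(2T)=0$. By (21), the Jacobian in $(u,v)$ is $-M$, where $M$ is symmetric and

$$M_{11}=\int(rr')'d\mu,\qquad M_{12}=\int(rYr')'d\mu+\frac1{2T},\qquad M_{22}=\frac1{2v}\int z''d\mu>0 .\tag{23}$$

Differentiate the identity $(u-vY+2vY^2)\,rr'=r$ in $a$ and integrate it against $\mu$. At a solution this gives $uM_{11}=vM_{12}-2vM_{22}$. Since $v<u$,

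$$-u\det M=uM_{12}^2-vM_{12}M_{22}+2vM_{22}^2\ge\tfrac12\big(uM_{12}^2+vM_{22}^2\big)>0 .\tag{24}$$

If $dT/dv$ vanished, $(du/dv,1)$ would lie in the kernel of $M$. So $T(v)$ is strictly monotone, and by (22) it increases to infinity.

*The endpoint.* Let $T_0=\lim_{v\downarrow0}T(v)$, and take a sequence $v\downarrow0$ along which $u\to u_0$. From $a=(z+u)\sqrt{1-v/z}$ we get $z\to(a-u_0)_+$ boundedly. In particular $T_0>0$. Fatou's lemma gives $T_0\int(a-u_0)_+^{-2}d\mu\le1$. Hence $u_0\le a_-$, and dominated convergence gives equality in Fatou's bound if $u_0<a_-$.

Since $(z/Q)^2\le1/Q$, the functions $z/Q$ are bounded in $L^2(\mu)$. We may therefore pass to the limit in $\langle z\rangle=u$, and get $T_0m_1(u_0)=u_0$. The concave function $y+T_0g_0(y)$ on $y<a_-$ thus has supremum zero, approached at $u_0>0$. This means $T_0=T_c$.

So $v\mapsto T(v)$ is an increasing bijection from $(0,\infty)$ onto $(T_c,\infty)$, as claimed. By (24) and uniqueness, the solution persists and is continuous under weak perturbations of $\mu$ supported in $[c,1/c]$.

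### 3.2 Stationarity

Let $y=z(\omega)$, taken either on the inner branch with $\omega>0$ or on the outer branch with $\omega<0$. Let $z=z(b)$ be on the inner branch. Define

$$K(\omega,b)=\ln\Big|\frac{y-z}{\omega-b}\Big|,\qquad U(\omega)=\frac{u^2v}{2Ty},\qquad V(\omega)=\int K(\omega,b)\,d\mu(b)+U(\omega).$$

Eq. (19) gives

$$\begin{aligned}\partial_uK&=\frac{2v\,[uv-yz-u(y+z)]}{Q(y)Q(z)},&\partial_uU&=\frac{uv\,(2y+u-v)}{T\,Q(y)},\\ \partial_vK&=\frac{u^2v-(2u+v)yz+uv(y+z)}{Q(y)Q(z)},\quad&\partial_vU&=\frac{u^2(y-v)}{T\,Q(y)}.\end{aligned}\tag{25}$$

Integrating over $b$ and using (8), we find at the solution

$$\partial_uV(\omega)=\partial_vV(\omega)=0\quad\text{for all }\omega .\tag{26}$$

By (26), the $u$-derivative of the first two terms of (9) is $-\frac12\int\partial_uU\,d\mu=-uv(3u-v)/(4T^2)$. Their $v$-derivative is $-\frac12\int\partial_vU\,d\mu=-u^2(u-v)/(4T^2)$. The last term of (9) cancels both.

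Thus **both $\Psi$ and $V$ may be differentiated once in $T$ or in the $a_i$ with $u,v$ held fixed.** Differentiating (9) in $T$ and using $1/z=(2z-v)/Q+uv/(zQ)$ gives (11). From now on, $p$ denotes $V'$ on the inner branch. For $T\le T_c$ we set $p=0$.

### 3.3 Two contour integrals

Let $f=g_0+V'$, viewed as a function of $r$ through $\omega=\xi(r)$. By (19),

$$f=\frac{r}{T\,Q(y)}\Big[\Big\langle\frac{y^2Q(z)}{y-z}\Big\rangle-u^2v\Big].$$

Now $y^2Q(z)-z^2Q(y)=v(y-z)[u(y+z)-yz]$, and $\langle u(y+z)-yz\rangle=u^2$. With $q=r(b)$, it follows that on both branches

$$f=\frac rT\Big\langle\frac{z^2}{y-z}\Big\rangle=-\frac{ur}{T}+\int\Big(\frac{q'}{r-q}+\frac{q'}{r+q}\Big)d\mu(b).\tag{27}$$

So $f$ is odd, is analytic off $\pm r([a_-,a_+])$, and vanishes at $r=0,\pm1$. Moreover,

$$X(r):=\xi+Tf=r\Big\langle\frac{y^2}{y-z}\Big\rangle=-\frac{v^2\langle z^{-1}\rangle}{r^3}+O(r^{-5})\qquad(r\to\infty).\tag{28}$$

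For a function $h$ of one variable, write

$$[h]=\frac12\iint\frac{h(a)-h(b)}{a-b}\,d\mu(a)\,d\mu(b).$$

Let $\Gamma$ be a small counterclockwise loop around $r([a_-,a_+])$. Expand $f=g_0+p$ and note that $p$ is analytic near $[a_-,a_+]$. For any $h$ analytic there, Cauchy's formula gives

$$\oint_\Gamma\frac{f^3}{6}\frac{d\xi}{2\pi i}=\frac12\int p^2d\mu+[p],\qquad\oint_\Gamma\frac{f^2}{2}h(\xi)\frac{d\xi}{2\pi i}=\int ph\,d\mu+[h].\tag{29}$$

The form $f^3d\xi$ is invariant under $r\to-r$ and regular at $\pm1$. Its integral over $\Gamma$ is therefore half its integral over a large circle. On that circle, $T^3f^3d\xi=-\xi^3d\xi+3X\xi^2d\xi+O(r^{-5})\,dr$. By (28), the first integral in (29) equals $-u^3v^2\langle z^{-1}\rangle/(4T^3)$. Comparing with (11), we obtain the Hamilton–Jacobi equation

$$\partial_T\Psi+\frac12\int p^2d\mu+[p]=0 .\tag{30}$$

Next take $h(x)=1/x$. The form $f^2d\xi/(2\xi)$ is also invariant, and by (28) it has no residue at infinity. Outside $\pm\Gamma$ its only finite poles are at $\pm r_0$, where $r_0^2=1+v/u\le2$ and $y=-u$. Each has residue $f(r_0)^2/2$. By (27) and (22), $|f(r_0)|\le r_0u/T\le\sqrt{2/T}$. Hence

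$$\int\frac{p(a)}{a}\,d\mu-\frac12\Big(\int\frac{d\mu}{a}\Big)^2=-\frac{f(r_0)^2}{2}\ge-\frac1T .\tag{31}$$

The left side is also at least $-1/T$ for regular $\mu$ and $T\le T_c$, since $(\int a^{-1}d\mu)^2\le m_2(u_c)=1/T_c$.

### 3.4 Asymptotic behavior and continuity

*Near the critical strength.* Let $\mu$ be regular. Near $(u,v)=(u_c,0)$, the function $z=a-u+\frac{va}{2(a-u)}+O(v^2)$ is analytic in $(a,u,v)$ for $a\in[a_-,a_+]$. Eq. (8) becomes

$$m_2(u)+O(v)=\frac1T,\qquad m_1(u)-uv\,m_3(u)+O(v^2)=\frac uT .$$

At the critical point, the Jacobian in $(u,v)$ is triangular and invertible. The solution therefore continues analytically through $T_c$, with $v=(T-T_c)/(T_c^2m_3(u_c))+O((T-T_c)^2)$. At $v=0$ the expression (9) vanishes. Integrating (11) gives the first line of (12).

For empirical measures, the implicit function theorem also shows that $T_c$, $u$ and $v$ are analytic in the $a_i$. Near the critical surface, (9) is then $(T-T_c)^3$ times an analytic function. Consequently

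$$\Psi_N(a,t):=\Psi(\mu_a,t)$$

is symmetric in $a$ and of class $C^2$ on $(0,\infty)^N\times[0,\infty)$. From (11), (22), (5) and $z>v$, we have for $t>T_c$

$$0<\partial_t\Psi_N\le\frac{v}{4t^{3/2}}\le\frac1{a_1^2},\qquad 0<\Psi_N\le\frac{v}{a_1}.\tag{32}$$

The second bound follows from the first because $v$ increases with $t$.

*Continuity in $\mu$.* Assume (H). If $T>T_c(\mu)$, then $(u,v)$ converges, and so does (9). If $T\le T_c(\mu)$, choose $T'>T_c(\mu)$. By (32), $\limsup\Psi_N(a,T)\le v(\mu,T')/c$, which tends to $0$ as $T'\downarrow T_c(\mu)$. In both cases $\Psi(\mu_a,T)\to\Psi(\mu,T)$. In particular $\Psi\ge0$, and then $\Psi>0$ above $T_c$ by (11).

*Large $T$.* Here $v\to\infty$, so $r\le a/v\to0$ uniformly on $[a_-,a_+]$. By (8) and (22), the quantities $z$, $u$ and $v$ are all equivalent to $\sqrt T$. Then (6) and (7) give $(z(a)-z(b))/(a-b)\sim(a+b)/(4\sqrt T)$ uniformly. Substituting in (9) gives the second line of (12).

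## 4 Large deviations of the hitting time

It remains to prove (10). In this section, constants depend only on $\beta$ and $c$.

### 4.1 Exponential martingales

Let $H(a,t)$ be symmetric and $C^2$. Suppose that $h_i:=N\partial_iH=h(a_i)$, where the function $h$ may itself depend on $(a,t)$. With all integrals taken against $\mu_a$, define

$$\mathcal DH=-\partial_tH+\frac12\int h^2d\mu_a+[h]+\frac1{N^2}\sum_i\Big(\frac{\partial_ih_i}{\beta}-\frac{h'(a_i)}{2}\Big).\tag{33}$$

By Itô's formula,

$$\exp\Lambda\Big(H(b(t),T-t)-\int_0^t\mathcal DH(b(s),T-s)\,ds\Big)\tag{34}$$

is a positive local martingale, as long as $b$ stays in the domain of $H$.

For $H=-\Psi_N$, Section 3.2 gives $h=p$ and $\partial_ih_i=p'(a_i)+N^{-1}\partial_1\partial_2K(a_i,a_i)$. Appendix A.1 shows that

$$|p'(x)|\le\frac5t+\frac1{4x}\int\frac{d\mu_a(b)}{b},\qquad|\partial_1\partial_2K(x,x)|\le\frac1{4x^2}+\frac8{Q(z(x))}.\tag{35}$$

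The first three terms of (33) cancel by (30). Setting $I(a)=N^{-1}\sum_ia_i^{-2}$, we obtain

$$|\mathcal D(-\Psi_N)|\le\frac7N\Big(\frac1t+I(a)\Big)\mathbf 1_{t>T_c(\mu_a)} .\tag{36}$$

We also need to control $R(a)=N^{-1}\sum_ia_i^2$. For $H=R/(2(T+1-t))$, Eq. (33) gives $\mathcal DH\le1$ on $0\le t\le T$. Writing $R_T=R(b(T))$, it follows that

$$\mathbb E\exp\frac{\Lambda R_T}{2(T+1)}\le e^{C\Lambda}.\tag{37}$$

### 4.2 Upper bound

Let $a+\delta$ denote the configuration shifted by $\delta\in(0,1]$, and take $H(a,t)=-\Psi_N(a+\delta,t)$. Up to time $\tau$, all shifted coordinates are at least $\delta$. By (5) and (36), $|\mathcal DH|\le35/(N\delta^2)$. Since $H(\cdot,0)=0$, stopping (34) at $\tau\wedge T$ gives

$$\Lambda^{-1}\ln\mathcal S\le-\Psi_N(a+\delta,T)+\frac{35\,T}{N\delta^2}.$$

The derivative of $\Psi_N$ under a shift is $-\int p\,d\mu_a$. By (30), (35) and $\partial_T\Psi\ge0$, we have $\int p^2d\mu_a\le-2[p]\le21/a_1^2$. Hence $\Psi_N(a+\delta,T)\ge\Psi_N(a,T)-C\delta$. The choice $\delta=N^{-1/3}$ proves the upper bound in (10).

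### 4.3 Lower bound

We add a weak repulsion from the wall, so that $e^{\Lambda H}$ vanishes there. Let $N\ge4$, $\varepsilon=4/\sqrt N$ and $\eta=1/N$, and take

$$H(a,t)=-\Psi_N(a,t+\eta)+\frac\varepsilon N\sum_i\ln a_i .$$

Now $h(x)=p(x)+\varepsilon/x$. By (31) and (36),

$$\mathcal DH\ge-\frac{\varepsilon+7/N}{t+\eta}+\Big(\frac{\varepsilon^2}{2}-\frac{\varepsilon}{2N}-\frac7N\Big)I(a)\ge-\frac{2\varepsilon}{t+\eta}.$$

Therefore $\big(\frac{T+\eta}{T-t+\eta}\big)^{2\Lambda\varepsilon}e^{\Lambda H(b(t),T-t)}$ is a local submartingale before $\tau$. As $\Psi_N\ge0$, it tends to zero at $\tau$. For fixed $N$ it is bounded by a constant times a power of $\sup_{t\le T}|b(t)|$. This bound is integrable, because $|b|$ is a multiple of a Bessel process.

Optional stopping, dominated convergence and the inequality $N^{-1}\sum\ln b_i\le\frac12\ln R(b)$ now give

$$\mathbb E\big[R_T^{\Lambda\varepsilon/2};\tau>T\big]\ge\Big(\frac{\eta}{T+\eta}\Big)^{2\Lambda\varepsilon}e^{\Lambda H(a,T)}\ge e^{-\Lambda\Psi_N(a,T)-CN^{3/2}\ln N}.$$

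The last step uses (32), which also shows that the right side is at least $e^{-C\Lambda}$. By (37), for a large constant $R_*$ and large $N$, the event $R_T>R_*$ contributes less than half of this lower bound. The complementary event contributes at most $R_*^{\Lambda\varepsilon/2}\mathcal S$. Hence

$$\ln\mathcal S\ge-\Lambda\Psi_N(a,T)-CN^{3/2}\ln N .$$

This completes the proof of Theorem 1. ∎

## 5 Parametric solution for the spectrum of the surviving systems

### 5.1 A conserved quantity

We construct a function $G(a,t)$ that predicts the final resolvent from the configuration $a$ and the remaining time $t\le T$.

For $t\le T_c(\mu_a)$, let $\varphi=g_0$. For $t>T_c(\mu_a)$, let $\varphi(\omega)=f$ on the outer branch. On that branch $\omega=(y+u)\sqrt{1-v/y}$, with $u,v\le\sqrt T$. So $y=\omega+O(\sqrt T)$ is analytic for large $|\omega|$, uniformly in $u$ and $v$.

By (27) and $\langle z^2\rangle=t$, there is $L=L(T)\ge\sqrt{8T}$ such that $\varphi$ is analytic on $\operatorname{Re}\omega<-L$, with $|\varphi|\le4/|\operatorname{Re}\omega|$. By Cauchy's estimates, its derivatives are uniformly bounded for real $\omega\le-2L$, and $1+t\varphi'\ge\frac12$ there. Fix $x\le-3L$ and define

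$$G(a,t)=\varphi(\omega),\qquad\text{where }\omega<-2L\text{ solves }\omega+t\varphi(\omega)=x .$$

At $t=0$, this is the resolvent of $\mu_a$ at $x$. From now on, constants may also depend on $x$ and $T$.

Above $T_c$, Eq. (26) gives

$$N\partial_i\varphi=k_0(\omega,a_i),\qquad k_0(\omega,b)=\frac{y'(\omega)\,z'(b)}{(y-z)^2},\qquad\partial_t\varphi=\frac{u^2v\,y'}{2t^2y^2}.\tag{38}$$

Below $T_c$, we have $k_0=(\omega-b)^{-2}$ and $\partial_t\varphi=0$. In both phases,

$$\partial_t\varphi-\varphi\varphi'=\int p\,k_0\,d\mu_a+[k_0].\tag{39}$$

Below $T_c$, this is the identity $[k_0]=-g_0g_0'$. Above $T_c$, apply (29) and change variable to $\zeta=v/(1-r^2)$. The right side of (39) becomes

$$\oint\frac{y'f^2}{2(\zeta-y)^2}\frac{d\zeta}{2\pi i},\qquad f^2=\frac{1-v/\zeta}{t^2}\Big\langle\frac{z^2}{\zeta-z}\Big\rangle^2 .$$

Outside the contour, the only poles are at $\zeta=y$ and $\zeta=0$. Their residues are $\varphi\varphi'$ and $-\partial_t\varphi$, which proves (39).

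Put $k(b)=k_0(\omega,b)/(1+t\varphi'(\omega))$. It is bounded, since $0<z'\le2$. Implicit differentiation and (39) give

$$k_i:=N\partial_iG=k(a_i),\qquad\partial_tG=\int pk\,d\mu_a+[k].\tag{40}$$

When all $a_i\ge\delta$, with $\delta\le1$, Appendix A.2 shows that off the critical surface

$$\sum_i\big(|\partial_ik_i|+|k'(a_i)|\big)\le CN/\delta .\tag{41}$$

### 5.2 Convergence of the spectrum

The two expressions for $G$ both extend analytically across the critical surface, by Section 3.4. On that surface $v=0$, $y=\omega-u$ and $z=b-u$, so their values and first derivatives agree. Thus $G$ has locally Lipschitz first derivatives. Itô's formula holds for such functions of a nondegenerate diffusion with locally bounded coefficients [18]. It applies here because the particles do not collide at positive times.

Take $\delta=N^{-1/3}$, $|\theta|\le1$ and $H(a,t)=(-\Psi_N+\theta G)(a+\delta,t)$. By (36), (40) and (41), $\mathcal DH\le C\theta^2+CN^{-1/3}$. Stop (34) at $\tau\wedge T$ and divide by $\mathcal S$, using Theorem 1. This yields

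$$\mathbb E\Big[\exp\Big(\Lambda\theta\big\{G(b(T)+\delta,0)-G(a+\delta,T)\big\}\Big)\,\Big|\,\tau>T\Big]\le e^{C\Lambda(\theta^2+N^{-1/3})}.$$

By Markov's inequality, with small $\theta$ of either sign, the difference in braces tends to zero in conditional probability. Under (H), $G(a+\delta,T)$ converges to the value of $f$ for the measure $\mu$, at the point $r>1$ where $\xi(r)<-2L$ and $X(r)=x$.

By (37) and Theorem 1, $\mathbb P[R_T>R_*\mid\tau>T]\to0$ for large $R_*$. This gives tightness and uniform integrability of the first moment. A probability measure on $[0,\infty)$ is determined by its resolvent at rational $x\le-3L$. So $\mu_{b(T)}$ converges, with its mean, to a deterministic $\hat\rho$.

The limit satisfies $\hat g(X(r))=f(r)$ for $r>1$ close to $1$. Since $X<0$ on $(1,\infty)$, this extends to all $r>1$ by analyticity. Setting $y=-s$ in (27) and (28) gives (13).

*Behavior near the wall.* As $s\downarrow0$, Eq. (13) gives $x\sim-\sqrt v\,\langle z^{-1}\rangle s^{3/2}$ and $\hat g\sim-(u/T)\sqrt{v/s}$. By (11), it follows that $-\hat g(x)\sim\gamma|x|^{-1/3}$, with $\gamma^3=4\,\partial_T\Psi$.

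The function $-\hat g$ is the iterated Laplace transform of $\hat\rho$, evaluated at $|x|$. Karamata's Tauberian theorem and the monotone density theorem [19] give $\int e^{-\lambda b}d\hat\rho(b)\sim\gamma\lambda^{-2/3}/\Gamma(\frac13)$ as $\lambda\to\infty$. A second application of Karamata's theorem gives $\hat\rho([0,x])\sim\gamma x^{2/3}/(\Gamma(\frac13)\Gamma(\frac53))$. This is (14), and Theorem 2 is proved. ∎

### 5.3 Comparison with the probability of stability

The drift of $b_1$ is nonpositive. On $\{\tau\le T\}$, $b_1(T)$ is therefore at most a positive multiple of $W_1(T)-W_1(\tau)$. Given the past up to $\tau$, this increment is nonpositive with probability at least $\frac12$. Together with $\mathcal S\le\mathcal P_{\rm stable}$, this proves the first statement of Theorem 3.

For (15), we let the wall start at $-\delta$ and move linearly to the origin. Here $\delta>0$ is small and independent of $N$. Let $\mathbb E_\delta$ refer to the DBM started from $a+\delta$, and let $D$ be the displacement of its center of mass over $[0,T]$. If this DBM is given an extra drift $-\delta/T$, its endpoint has the law of the DBM started from $a$. Girsanov's theorem then gives

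$$\mathcal P_{\rm stable}\ge\mathbb E_\delta\Big[\exp\Big(-\Lambda\Big\{\frac{\delta D}{T}+\frac{\delta^2}{2T}\Big\}\Big);\ \tau>T\Big].$$

For small $\delta$, the shifted measure still has critical strength below $T$, by Section 3.1. Theorems 1 and 2 therefore apply to it.

Let $\bar a$ and $\bar b$ be the means of $\mu$ and $\hat\rho$, and put $\bar p=\int p\,d\mu$. Expanding (13) at $s=\infty$ gives $\bar b=u-v+\langle z^3\rangle/T$, which is continuous under the shift. The derivative of $\Psi$ under the shift is $-\bar p$. Hence

$$\limsup_{N\to\infty}\frac{-\ln\mathcal P_{\rm stable}}{\Lambda}\le\Psi(\mu,T)-\frac\delta T\big(\bar a+T\bar p-\bar b\big)+o(\delta).\tag{42}$$

It remains to show that the bracket is positive. We integrate $Xf\,dX/(2\pi i)$ along the boundary of the half-plane $\operatorname{Re}r>0$. There are three contributions to account for.

- Up to an exact form, $Xf\,dX$ equals $(\xi f+\frac T2f^2)\,d\xi$. By (29), the loop $\Gamma$ contributes $\bar a+T\bar p$.
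- At $r=1$, $X$ has a simple pole and $f=X^{-1}+\bar bX^{-2}+\cdots$. The residue is $-\bar b$.
- The arc at infinity contributes nothing, by (28).

On the imaginary axis we integrate by parts and use $T\,df=dX-d\xi$. Since $X$ is purely imaginary there,

$$\bar a+T\bar p-\bar b=\frac1{4\pi T}\int_{-\infty}^{\infty}|X(is)|^2\Big(u+v\,\frac{1-s^2}{(1+s^2)^2}\Big)ds .\tag{43}$$

The last factor is at least $u-v/8>0$, so the integral is positive. For small $\delta$, the right side of (42) is strictly less than $\Psi(\mu,T)$. With Theorem 1, this proves (15). ∎

## 6 Conclusion

The hitting time of the DBM and the sign of its lowest particle at time $T$ define the same critical strength. The probabilities of having been unstable and of being unstable agree within a factor of two. Above $T_c$, however, survival has its own, strictly larger, rate function (9). The surviving spectrum then obeys the $x^{2/3}$ law (14), whatever the distribution of decay rates in (H).

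We have not tried to optimize the error $N^{5/3}$, and we have described the conditioned gas only at the final time. It would be interesting to find its profile at intermediate times, and in particular the moment at which it first comes into macroscopic contact with the wall.

## Appendix A. Estimates on second derivatives

Throughout, $\mu=\mu_a$ and $t>T_c(\mu)$. Thus $v<u\le\sqrt t$ and $\int d\mu/Q=1/(2t)$.

### A.1 Proof of (35)

Let $r=r(x)$, $q=r(b)$ and $E=(x-b)/(r-q)$. From (27) and (7),

$$p(x)=-\frac{ur}{t}+\int\partial_b\big[\ln(r+q)+\ln E\big]d\mu(b),\qquad\partial_x\partial_bK=\partial_x\partial_b\big[\ln(r+q)-\ln E\big].$$

The function $\xi$ is convex on $[0,1)$ and vanishes at $0$, so $r'\le r/x$. Hence

$$|\partial_x\partial_b\ln(r+q)|=\frac{r'q'}{(r+q)^2}\le\frac1{4xb}.$$

The mixed derivative of $\ln E$ equals that of $\ln\tilde E$, where

$$\tilde E=(1-r)(1-q)E=\frac v2+u(1-r)(1-q)+\frac v2\,\frac{(1-r)(1-q)}{(1+r)(1+q)} .$$

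We have $0\le\partial_r\partial_q\tilde E\le3u$ and $0\le\partial_r\tilde E\,\partial_q\tilde E\le4u^2(1-r)(1-q)\le4u\tilde E$. Therefore $|\partial_r\partial_q\ln\tilde E|\le4u/\tilde E\le8u/v$. With $r'\le1/u$ and $q'=v/Q(z(b))$, this gives $|\partial_x\partial_b\ln E|\le8/Q(z(b))$. Both bounds in (35) follow.

### A.2 Proof of (41)

Put $\ell=\sqrt{uv}$, so that $Q\ge z^2+\ell^2$. By (20),

$$2\ell^2z^3/Q^3\le z''\le10\,\ell^2z^3/Q^3\le10\,Q^{-1/2}.$$

By (38), $|k'|\le C(1+z'')$. Since $t>\delta^2/4$, the Cauchy–Schwarz inequality gives $\sum_i|k'(a_i)|\le CN(1+t^{-1/2})\le CN/\delta$.

The difference $\partial_ik_i-k'(a_i)$ comes from the dependence of $\omega$, $\varphi'(\omega)$, $u$ and $v$ on $a_i$. The first two contribute $O(1/N)$, because

$$\partial_i\omega=-tk_i/N,\qquad \partial_i(\varphi'(\omega))=N^{-1}\partial_\omega k_0+\varphi''\partial_i\omega .$$

Below $T_c$ these are the only contributions and $k'$ is bounded, so (41) holds in that phase too. It remains to bound $\sum_i|\partial_uk_0\,\partial_iu+\partial_vk_0\,\partial_iv|$.

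Set $e=z^2/Q^2$ and $I_3=\int(z/Q)^3d\mu$. By (19) and $Q\ge2z\ell$,

$$|(1/Q)'|\le4e/\ell,\qquad|(z/Q)'|\le4e .\tag{44}$$

Differentiating (8) in $a_i$ gives $M(\partial_iu,\partial_iv)^{\mathsf T}=N^{-1}\big(v(1/Q)',(z/Q)'\big)^{\mathsf T}$, evaluated at $a_i$. Let $\Delta^2=uM_{12}^2+vM_{22}^2$. By Section 3.1 and the lower bound on $z''$,

$$|\det M|\ge\frac{\Delta^2}{2u},\quad|M_{11}|\le\frac{3\sqrt v\,\Delta}{u},\quad|M_{12}|\le\frac{\Delta}{\sqrt u},\quad|M_{22}|\le\frac{\Delta}{\sqrt v},\quad\Delta\ge u\sqrt v\,I_3 .$$

Cramer's rule yields

$$N|\partial_iu|\le\frac{16\,e(a_i)}{\ell I_3},\qquad N|\partial_iv|\le\frac{32\,e(a_i)}{uI_3}.$$

Finally, $\partial_uk_0=\partial_\omega\partial_b\partial_uK$, and likewise for $v$. The $\omega$-derivatives of $1/Q(y)$ and $y/Q(y)$ are bounded. By (25), (44) and $v\le\ell\le u\le\sqrt T$, we get $|\partial_uk_0|\le C\ell e$ and $|\partial_vk_0|\le Cue$. The remaining sum is therefore at most

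$$C\,\frac{\int(z/Q)^4d\mu}{\int(z/Q)^3d\mu}\le C\max_iQ(z(a_i))^{-1/2}\le C\sqrt{\frac{N}{2t}}\le\frac{CN}{\delta}.$$

This proves (41). ∎
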